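\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{The Tight Gap Between Measure and Spectral Approximation\\ in Rank-one Matrix Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In rank-one matrix sensing, a positive definite matrix $A_\star\in\R^{n\times n}$ is observed through $m$ values $u_i^\top A_\star u_i$. Qin, Song and Zhang \cite{qsz23} distinguish two goals, fitting every measurement and approximating $A_\star$ spectrally, and remark that the first does not imply the second. We determine how much is lost between them when the unit vectors $u_i$ are chosen optimally. For every $m\geq n(n+1)/2$, an error of $\epsilon$ per measurement permits an operator-norm error of
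$\Theta(\epsilon(1+n/\log(2+m/n^2)))$.
Hence $\delta$-spectral approximation takes on the order of $n^2\exp(\Theta(n\epsilon/\delta))$ measurements, where standard arguments give only the larger of $n^2$ and $n\exp(\Omega(n\epsilon/\delta))$. A single design is optimal for all unitarily invariant norms. Our lower bound strengthens a theorem of Carl--Pajor and Gluskin: an intersection of $O(n^2)$ slabs containing the Frobenius unit ball contains a matrix whose \emph{operator} norm is $\Omega(n)$.
\end{abstract}

\section{Introduction}

Rank-one matrix sensing asks for an unknown matrix $A_\star\in\R^{n\times n}$, given the values of its quadratic form at vectors $u_1,\dots,u_m$. Such data arise in covariance sketching and quantum tomography \cite{ccg15,krt17}. Qin, Song and Zhang \cite{qsz23} study a positive definite $A_\star$ with no rank assumption, and accept either of two guarantees for the output $A$. The \emph{measure guarantee} is
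\begin{align}\label{eq:measure}
|u_i^\top Au_i-u_i^\top A_\star u_i|\leq\epsilon,\qquad\forall i\in[m],
\end{align}
and the \emph{spectral guarantee} is
\begin{align}\label{eq:spectral}
(1-\delta)A_\star\preceq A\preceq(1+\delta)A_\star .
\end{align}
They reach Eq.~\eqref{eq:measure} by gradient descent on a $\cosh$ potential. They reach Eq.~\eqref{eq:spectral} only with an oracle for $A\mapsto A_\star^{-1/2}AA_\star^{-1/2}$, and leave its removal open. Having both guarantees side by side suggests two questions:
\begin{itemize}
\item {\bf Q1. Stability:} if the $m$ vectors are chosen as well as possible, which $\delta$ does Eq.~\eqref{eq:measure} imply?
\item {\bf Q2. Oversampling:} how many extra measurements make up for a lack of precision in each?
\end{itemize}
Both concern the error matrix $E=A-A_\star$, so we study the following problem.

\begin{problem}[Optimal stability]\label{prob:main}
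Given a norm $\|\cdot\|_\psi$ on the symmetric $n\times n$ matrices, determine
\begin{align*}
\Lambda_\psi(n,m):=\inf_{\|u_1\|_2=\dots=\|u_m\|_2=1}\ \sup\big\{\|E\|_\psi:\ E=E^\top,\ |u_i^\top Eu_i|\leq1\ \ \forall i\in[m]\big\}.
\end{align*}
\end{problem}

Three observations locate the difficulty for the operator norm. First, the value is infinite below $m=n(n+1)/2$, and at that point reading the matrix entry by entry gives $O(n)$. Second, testing with $E=xx^\top$ gives the lower bound $\Omega(n/\log(2+m/n))$. This leaves open whether $O(n^2)$ well-chosen measurements gain a factor of $\log n$ over the entrywise ones. Third, no semidefinite test matrix can decide this, since $n^2$ measurements do confine every semidefinite $E$ to norm $O(n/\log n)$ (Section~\ref{sec:overview}).

Our contributions are as follows:
\begin{itemize}
\item We solve Problem~\ref{prob:main} up to universal constants, for every $m$ and every unitarily invariant norm. In particular, gaining a factor of $\log n$ requires $n^{2+\Omega(1)}$ measurements.
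\item We prove that a random rank-one matrix is close to every intersection of $O(n^2)$ sufficiently wide slabs. This yields the lower bound for arbitrary linear measurements, and tight bounds on approximating Schatten balls by polytopes.
\item We remove the oracle of \cite{qsz23} using measurements with relative error $\epsilon$. For bounded condition number, the measurement count is optimal among deterministic algorithms, up to constants in front and in the exponent.
\end{itemize}
The new work is in the lower bound; the upper bounds adapt standard constructions. We turn the $\cosh$ potential into a barrier, use it to project a random matrix, and bound the length of the projection step by two Gaussian integrations by parts.

\begin{theorem}[Informal version of Theorems~\ref{thm:stability} and~\ref{thm:fixed}]
Let $m\geq n(n+1)/2$ and $\ell=\min\{n,\lceil\log(2+m/n^2)\rceil\}$. The optimal stability constant is $\Theta(n/\ell)$ for the operator norm, and $\Theta(n/\ell^{1-1/p})$ for the Schatten $p$-norm with $p\geq2$. For $A_\star\succeq I$, the number of measurements needed for Eq.~\eqref{eq:measure} to imply Eq.~\eqref{eq:spectral} is $\Theta(n^2)\cdot\exp(\Theta(n\epsilon/\delta))$.
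\end{theorem}

\section{Related Work}

\paragraph{Matrix Sensing}
Stable recovery from rank-one measurements is well understood for matrices of low rank and random vectors \cite{zjd15,cz15,ccg15,krt17}. Here the matrix has full rank, as in \cite{qsz23}, and the lower bound must hold for every choice of vectors.

\paragraph{Polytopes with Few Facets}
Carl and Pajor \cite{cp88}, Gluskin \cite{g89}, and B\'ar\'any and F\"uredi \cite{bf88} showed that $m$ slabs $|\ip{q_i}{x}|\leq1$ in $\R^d$, with $\|q_i\|_2\leq1$, share a point of Euclidean norm $\Omega(\sqrt{d/\log(2+m/d)})$. Applied in $\R^n$, this gives the bound $\Omega(n/\log(2+m/n))$ above, which has the right order for $m\geq n^{2+\Omega(1)}$. Applied in matrix space, it settles the Frobenius norm but gives only $\Omega(\sqrt{n/\ell})$ for the operator norm. When $m$ equals the dimension, $\Omega(n)$ follows from Khintchine's inequality for the dual basis; compare Gordon and Lewis \cite{gl74}. Redundant measurements have no dual basis, and we know of no earlier $\Omega(n)$ bound even for $m=2n^2$.

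\paragraph{Norming Sets}
For the operator norm, Problem~\ref{prob:main} asks for an optimal norming set for quadratic forms on the sphere. General bounds appear in \cite{b14,kkt23}, and uses in sketching appear in \cite{zk25}. A constant-factor approximation of the set of density matrices is known to need exponentially many facets \cite{as17}. Our design is an analogue of block tabulation for matrix-vector products \cite{w07}. Our adaptive algorithm refines a preconditioner in stages, a standard device (see, e.g., \cite{jlm23}).

\paragraph{Discrepancy and Gaussian Projections}
Replacing $\log m$ by $\log(m/d)$ is also the gain in Spencer's theorem \cite{s85}, and in Jain's sharp Johnson--Lindenstrauss lemma \cite{j26}, which uses a Gaussian walk among symmetric matrices. Rothvoss \cite{r17} obtains such bounds by projecting a Gaussian vector onto a convex body. We borrow that plan, but our random point has as few as $2n$ degrees of freedom in $n^2$ dimensions. The first of our integrations by parts is Stein's identity, as used in regression \cite{s81,mw00}. Our barrier combines self-concordance \cite{nn94} with Bach's variant of it \cite{b10}.

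\section{Preliminary}

\paragraph{Notations.}
We write $\Sym_n$ for the real symmetric $n\times n$ matrices and $N=n(n+1)/2$ for its dimension. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We set $\ip{A}{B}=\tr[A^\top B]$, and $\dist$ is Frobenius distance. For a matrix $Q$, the symbol $Q\otimes Q$ denotes the operator $Y\mapsto\ip{Q}{Y}Q$ on $\R^{n\times n}$, and $\mathrm{Id}$ is the identity on that space. Logarithms are natural unless a base is shown.

\subsection{Norms, Gaussians and nets}

A unitarily invariant norm has the form $\|A\|_\psi=\psi(s(A))$. Here $s(A)$ lists the singular values, and $\psi$ is a norm on $\R^n$ invariant under permutations and sign changes. Let $\psi^*$ be its dual norm.

\begin{fact}[{\cite[Chapter IV]{b97}}]\label{fact:norm}
We have $\ip{A}{B}\leq\|A\|_\psi\|B\|_{\psi^*}$ and $\|VAW\|_\psi\leq\|V\|\,\|W\|\,\|A\|_\psi$.
\end{fact}

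\begin{fact}[{\cite[Chapters 4 and 7]{v18}}]\label{fact:prob}
\begin{enumerate}
\item If $g$ is a standard Gaussian vector and $f$ is $C^1$, with $f$ and $\nabla f$ of polynomial growth, then $\E[g_jf(g)]=\E[\partial_jf(g)]$.
\item An $n\times n$ matrix $V$ of independent standard Gaussians has $\E\|V\|\leq2\sqrt n$.
\item The unit sphere of $\R^d$ has a $\frac14$-net $U$ with $|U|\leq9^d$, and $\|E\|\leq2\max_{u\in U}|u^\top Eu|$ for all $E\in\Sym_d$.
\end{enumerate}
\end{fact}

\subsection{Properties of the cosh barrier}

For $\lambda,L>0$, define
\begin{align}\label{eq:barrier}
\phi(z):=-\frac4{\lambda^2}\log\frac{\cosh(\lambda L)-\cosh(\lambda z)}{\cosh(\lambda L)-1},\qquad|z|<L.
\end{align}
Far from $\pm L$ it behaves like a small multiple of $\cosh(\lambda z)-1$, and at $\pm L$ it tends to infinity. The next lemma is proved in Appendix~\ref{sec:barrier}.

\begin{lemma}\label{lem:barrier}
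Suppose $L\geq32\lambda$ and $\lambda L\geq1$. For all $|z|<L$,
\begin{enumerate}
\item $\phi''(z)>0$ and $z\phi'(z)\geq0$,
\item $|\phi'''(z)|\leq\lambda\,\phi''(z)\sqrt{1+\phi''(z)}$,
\item $\dfrac{\phi''(z)}{1+\phi''(z)}\leq8e^{-\lambda L/2}+\dfrac14z\phi'(z)$.
\end{enumerate}
\end{lemma}

\section{Technique Overview}\label{sec:overview}

\paragraph{Upper bound.}
Split the coordinates into blocks of size $k$ and measure a net on each pair of blocks. This takes $n^2e^{O(k)}$ vectors and forces every block of $E$ to have norm $O(1)$. Hence $\|E\|=O(n/k)$.

For $E\succeq0$, the norm $\|E\|$ is at most the sum of the norms of the diagonal blocks. Nets on single blocks then suffice, and $n^2$ vectors allow $k=\Theta(\log n)$. This is why a tight lower bound needs an indefinite matrix.

\paragraph{Lower bound.}
Take $m=O(n^2)$ and $X=vw^\top$ with $v,w$ Gaussian. Then $\|X\|\approx n$. A typical measurement of $X$ is $O(1)$, but the largest may be of order $\log n$. We want to repair the large ones by a correction $F$ with $\|F\|_F$ much smaller than $n$. They are a small fraction of all measurements. However, they are selected by $X$ and may be almost linearly dependent, so counting them does not bound $\|F\|_F$.

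We let $X-F$ be the proximal point of $X$ for the barrier, and let $D$ be the Jacobian of $X\mapsto F$. The trace of $D$ is bounded by a smoothed count of the nearly tight constraints. If $X$ had independent Gaussian entries, Stein's identity would give $\E\ip{X}{F}=\E\tr[D]$. For $X=vw^\top$, it gives instead about $n$ times the trace of $D$ on an $n$-dimensional subspace, which may be correlated with $D$.

A second integration by parts recovers $\tr[D]$, at the price of a third-derivative term. Part 2 of Lemma~\ref{lem:barrier} bounds that term by half of the quantity we started from. Thus $\E\ip{X}{F}\leq2\E\tr[D]$, and Part 3 finishes the argument.

\section{Projecting a random low-rank matrix}\label{sec:projection}

This section proves our main technical result. We allow general weights $\sigma$, which is what handles all norms at once. The rank-one case is $\sigma=e_1$.

\begin{theorem}[Distance to an intersection of slabs]\label{thm:projection}
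Let $Q_1,\dots,Q_m\in\R^{n\times n}$ satisfy $\|Q_i\|_F\leq1$. For $L\geq6$, let
\begin{align*}
K_L:=\{Y\in\R^{n\times n}:|\ip{Q_i}{Y}|\leq L\ \ \forall i\in[m]\}.
\end{align*}
Let $\sigma\in\R^n_{\geq0}$ satisfy $\|\sigma\|_2=1$ and $\|\sigma\|_\infty\leq\tau$. Let $X=\sum_{j=1}^n\sigma_jv_jw_j^\top$, where all $v_j,w_j$ are independent standard Gaussian vectors in $\R^n$. Then
\begin{align*}
\E[\dist(X,K_L)^2]\leq16m\cdot\exp\Big(-\min\Big\{\frac{L^2}{64},\frac L{4\tau}\Big\}\Big).
\end{align*}
\end{theorem}

We may assume $\tau\leq1$. Put $\lambda:=\min\{L/32,1/(2\tau)\}$. Then Lemma~\ref{lem:barrier} applies, $\lambda\tau\leq1/2$, and the claimed bound equals $16me^{-\lambda L/2}$.

\subsection{The proximal map}

Let $\Phi(Y):=\sum_{i=1}^m\phi(\ip{Q_i}{Y})$ on the interior of $K_L$. For $X\in\R^{n\times n}$, define
\begin{align*}
P(X):=\arg\min_Y\ \tfrac12\|Y-X\|_F^2+\Phi(Y),\qquad F(X):=X-P(X).
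\end{align*}
The objective is strongly convex and blows up at the boundary. So the minimizer exists, is unique, and satisfies $F=\nabla\Phi(P)$. Thus $P$ is the inverse of the smooth map $Y\mapsto Y+\nabla\Phi(Y)$. That map has a positive definite Jacobian, so $P$ is smooth.

Let $z_i:=\ip{Q_i}{P(X)}$, and write $\phi_i',\phi_i'',\phi_i'''$ for the derivatives of $\phi$ at $z_i$. Define
\begin{align*}
H:=\sum_{i=1}^m\phi_i''\,Q_i\otimes Q_i,\qquad R:=(\mathrm{Id}+H)^{-1},\qquad D:=\mathrm{Id}-R,\qquad S_i:=R(Q_i).
\end{align*}
The Jacobians of $P$ and $F$ are $R$ and $D$. Since $0\preceq D\preceq\mathrm{Id}$ and $F(0)=0$, we have $\|F\|_F\leq\|X\|_F$.

\subsection{Technical Claims}

\begin{claim}\label{cla:local}
At every $X$, the following hold:
\begin{enumerate}
\item $|\phi_i'''|\cdot\|S_i\|_F\leq\lambda\phi_i''$ for all $i\in[m]$.
\item $\tr[D]\leq\sum_i\phi_i''/(1+\phi_i'')$.
\item $\sum_i\phi_i''\,S_i\otimes S_i\preceq D$.
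\item The derivative of $D$ in a direction $Y$ is $\sum_i\phi_i'''\ip{S_i}{Y}\,S_i\otimes S_i$. Its operator norm is at most $\lambda\|Y\|_F$.
\end{enumerate}
\end{claim}

\begin{proof}
Since $R^2\preceq R\preceq(\mathrm{Id}+\phi_i''Q_i\otimes Q_i)^{-1}$, we have
\begin{align}\label{eq:leverage}
\|S_i\|_F^2\leq\ip{Q_i}{R(Q_i)}\leq\frac{\|Q_i\|_F^2}{1+\phi_i''\|Q_i\|_F^2}\leq\frac1{1+\phi_i''}.
\end{align}
Part 1 follows from Eq.~\eqref{eq:leverage} and Part 2 of Lemma~\ref{lem:barrier}. Part 2 follows from Eq.~\eqref{eq:leverage} and $D=RH$. For Part 3, the left side equals $RHR=R-R^2\preceq\mathrm{Id}-R$.

For Part 4, the derivative of $z_i$ in direction $Y$ is $\ip{Q_i}{R(Y)}=\ip{S_i}{Y}$. So the derivative of $H$ is $\dot H=\sum_i\phi_i'''\ip{S_i}{Y}Q_i\otimes Q_i$, and that of $D$ is $R\dot HR$. By Parts 1 and 3, the latter lies between $-\lambda\|Y\|_FD$ and $\lambda\|Y\|_FD$.
\end{proof}

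\begin{claim}\label{cla:force}
At every $X$, we have $\ip{X}{F}-\|F\|_F^2=\sum_iz_i\phi_i'\geq0$.
\end{claim}

\begin{proof}
The left side is $\ip{P}{F}$, and $F=\sum_i\phi_i'Q_i$. The sign is Part 1 of Lemma~\ref{lem:barrier}.
\end{proof}

\subsection{Two integrations by parts}

\begin{lemma}\label{lem:stein}
For the random matrix $X$ of Theorem~\ref{thm:projection}, we have $\E\ip{X}{F}\leq2\E\tr[D]$.
\end{lemma}

\begin{proof}
Let $a:=\E\ip{X}{F}$, which is finite. The map $F$ is Lipschitz, and $D$ and its derivative are bounded. Hence Part 1 of Fact~\ref{fact:prob} applies to every expression below. Note that
\begin{align*}
\frac{\partial X}{\partial v_{j,p}}=\sigma_je_pw_j^\top,\qquad\frac{\partial X}{\partial w_{j,q}}=\sigma_jv_je_q^\top .
\end{align*}
Define the nonnegative quantities
\begin{align*}
\alpha_j:=\sum_{p=1}^n\ip{e_pw_j^\top}{D(e_pw_j^\top)},\qquad\beta_j:=\sum_{q=1}^n\ip{v_je_q^\top}{D(v_je_q^\top)}.
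\end{align*}

{\bf Step 1.} Write $\ip{X}{F}=\sum_{j,p}\sigma_jv_{j,p}\ip{e_pw_j^\top}{F}$ and integrate by parts in $v_{j,p}$. Then do the same with the roles of $v$ and $w$ exchanged. This gives
\begin{align}\label{eq:first}
a=\sum_j\sigma_j^2\E[\alpha_j]=\sum_j\sigma_j^2\E[\beta_j].
\end{align}

{\bf Step 2.} Write $\alpha_j=\sum_{p,q}w_{j,q}\ip{e_pe_q^\top}{D(e_pw_j^\top)}$. By Part 4 of Claim~\ref{cla:local},
\begin{align*}
\frac{\partial}{\partial w_{j,q}}\ip{e_pe_q^\top}{D(e_pw_j^\top)}
=\ip{e_pe_q^\top}{D(e_pe_q^\top)}+\sigma_j\sum_i\phi_i'''\,(S_i^\top v_j)_q\,(S_i)_{p,q}\,(S_iw_j)_p .
\end{align*}
Integrating by parts in $w_{j,q}$ and summing over $p$ and $q$, we get
\begin{align}\label{eq:second}
\E[\alpha_j]=\E\tr[D]+\sigma_j\E[T_j],\qquad T_j:=\sum_i\phi_i'''\,(S_iw_j)^\top S_i\,(S_i^\top v_j).
\end{align}

{\bf Step 3.} We bound $T_j$ pointwise:
\begin{align*}
|T_j|\leq&~\sum_i|\phi_i'''|\,\|S_i\|_F\,\|S_iw_j\|_2\,\|S_i^\top v_j\|_2\\
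\leq&~\frac\lambda2\sum_i\phi_i''\big(\|S_iw_j\|_2^2+\|S_i^\top v_j\|_2^2\big)\\
=&~\frac\lambda2\sum_i\phi_i''\Big(\sum_p\ip{S_i}{e_pw_j^\top}^2+\sum_q\ip{S_i}{v_je_q^\top}^2\Big)\\
\leq&~\frac\lambda2(\alpha_j+\beta_j),
\end{align*}
where the first step uses $\|S_i\|\leq\|S_i\|_F$, the second uses Part 1 of Claim~\ref{cla:local} and $xy\leq(x^2+y^2)/2$, and the last uses Part 3 of Claim~\ref{cla:local}.

Multiply Eq.~\eqref{eq:second} by $\sigma_j^2$ and sum over $j$. By $\|\sigma\|_2=1$, $\sigma_j\leq\tau$ and both equalities in Eq.~\eqref{eq:first},
\begin{align*}
a\leq\E\tr[D]+\lambda\tau a\leq\E\tr[D]+a/2.
\end{align*}
Rearranging proves the lemma.
\end{proof}

\subsection{Bounding the distance}

\begin{proof}[Proof of Theorem~\ref{thm:projection}]
With $a=\E\ip{X}{F}$, we have
\begin{align*}
a\leq2\E\sum_i\frac{\phi_i''}{1+\phi_i''}
\leq16me^{-\lambda L/2}+\frac12\E\sum_iz_i\phi_i'
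=16me^{-\lambda L/2}+\frac12\big(a-\E\|F\|_F^2\big),
\end{align*}
where the first step uses Lemma~\ref{lem:stein} and Part 2 of Claim~\ref{cla:local}, the second uses Part 3 of Lemma~\ref{lem:barrier}, and the third uses Claim~\ref{cla:force}. That claim also gives $\E\|F\|_F^2\leq a$. Therefore
\begin{align*}
\E\|F\|_F^2\leq\tfrac12\big(a+\E\|F\|_F^2\big)\leq16me^{-\lambda L/2}.
\end{align*}
Since $X-F\in K_L$, the theorem follows.
\end{proof}

\section{Optimal stability in every unitarily invariant norm}

In this section we solve Problem~\ref{prob:main}. For $\ell\in[n]$, define
\begin{align*}
\Gamma_\psi(\ell):=\max\big\{\|E\|_\psi:\ E\in\Sym_n,\ \|E\|\leq n/\ell,\ \|E\|_F\leq n/\sqrt\ell\big\}.
\end{align*}

\begin{theorem}[Optimal stability]\label{thm:stability}
Let $m\geq N$ and $\ell=\min\{n,\lceil\log(2+m/n^2)\rceil\}$. For every unitarily invariant norm,
\begin{align*}
\frac1{544}\,\Gamma_\psi(\ell)\leq\Lambda_\psi(n,m)\leq36\,\Gamma_\psi(\ell).
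\end{align*}
One set of vectors achieves the upper bound for all these norms.
\end{theorem}

For the Schatten $p$-norm, H\"older's inequality gives $\Gamma_\psi(\ell)=n/\ell^{1-1/p}$ when $2\leq p\leq\infty$, attained by a multiple of a rank-$\ell$ projection. It gives $\Gamma_\psi(\ell)=n^{1/2+1/p}/\sqrt\ell$ when $1\leq p\leq2$, attained by a multiple of $I$.

\subsection{Algorithm}

Fix $k\in[n]$ and partition $[n]$ into $t=\lceil n/k\rceil\leq2n/k$ blocks $J_1,\dots,J_t$ of size at most $k$. For $p\leq q$, define a set $U_{p,q}$ of unit vectors supported on $J_p\cup J_q$:
\begin{itemize}
\item If $k\geq2$, it is the net from Part 3 of Fact~\ref{fact:prob}.
\item If $k=1$, it is $\{e_p\}$ for $p=q$, and $\{e_p,e_q,(e_p+e_q)/\sqrt2\}$ for $p<q$.
\end{itemize}
The \emph{block design} $\mathcal U_k$ is the union of these sets. We have $|\mathcal U_1|=N$ and $|\mathcal U_k|\leq n^281^k$.

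\begin{algorithm}[ht]
\caption{Matrix Sensing with the Block Design.}\label{alg:block}
\begin{algorithmic}[1]
\Procedure{BlockDecode}{$\{b_u\}_{u\in\mathcal U_k},\epsilon$}
\For{$1\leq p\leq q\leq t$}
\State Find a symmetric $C$ on $J_p\cup J_q$ with $|u^\top Cu-b_u|\leq\epsilon$ for all $u\in U_{p,q}$
\State Copy the $(p,q)$ and $(q,p)$ blocks of $C$ into $\widehat M$
\EndFor
\State \Return $\widehat M$
\EndProcedure
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:block} solves at most $n^2$ independent linear programs, each with $e^{O(k)}$ constraints.

\begin{lemma}[Block design]\label{lem:upper}
\begin{enumerate}
\item If $E\in\Sym_n$ and $|u^\top Eu|\leq\epsilon$ on $\mathcal U_k$, then $\|E\|\leq4\epsilon n/k$ and $\|E\|_F\leq4\epsilon n/\sqrt k$.
\item If $M\in\Sym_n$ and $|b_u-u^\top Mu|\leq\epsilon$ on $\mathcal U_k$, then Algorithm~\ref{alg:block} returns $\widehat M$ with $\|\widehat M-M\|\leq8\epsilon n/k$.
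\end{enumerate}
\end{lemma}

\begin{proof}
The constraints from $U_{p,q}$ bound the norm of the $(p,q)$ block of $E$ by $2\epsilon$. For $k\geq2$ this is Fact~\ref{fact:prob}. For $k=1$ it follows from $E_{p,q}=u^\top Eu-(E_{p,p}+E_{q,q})/2$ with $u=(e_p+e_q)/\sqrt2$. There are $t\times t$ blocks, each of rank at most $k$. Hence $\|E\|\leq2\epsilon t$ and $\|E\|_F\leq2\epsilon t\sqrt k$.

In Part 2, each program is feasible because the corresponding submatrix of $M$ solves it. Any solution satisfies $|u^\top Cu-u^\top Mu|\leq2\epsilon$ on $U_{p,q}$. So every block of $\widehat M-M$ has norm at most $4\epsilon$.
\end{proof}

\subsection{Lower bound}

\begin{lemma}[Arbitrary linear measurements]\label{lem:lower}
Let $Q_1,\dots,Q_m\in\Sym_n$ satisfy $\|Q_i\|_F\leq1$, and let $\ell\in[n]$ satisfy $\ell\geq\log(2+m/n^2)$. For every unitarily invariant norm, there is $E\in\Sym_n$ with $|\ip{Q_i}{E}|\leq1$ for all $i$ and $\|E\|_\psi\geq\Gamma_\psi(\ell)/544$.
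\end{lemma}

\begin{proof}
Let $\Lambda$ be the supremum of $\|E\|_\psi$ over the feasible $E\in\Sym_n$. We may assume it is finite.

{\bf Choice of weights.} Let $s$ list the singular values of a maximizer in the definition of $\Gamma_\psi(\ell)$. Choose $y\geq0$ with $\psi^*(y)=1$ and $\ip{y}{s}=\Gamma_\psi(\ell)$. Order the coordinates so that $y$ is nonincreasing. Obtain $y'$ by replacing the first $\ell$ entries of $y$ with their average. Then $\psi^*(y')\leq1$, since $y'$ is an average of permutations of $y$. Moreover,
\begin{align}\label{eq:gamma}
\Gamma_\psi(\ell)\leq\frac n\ell\sum_{j\leq\ell}y_j+\frac n{\sqrt\ell}\|y_{>\ell}\|_2
=\frac n{\sqrt\ell}\big(\|y'_{\leq\ell}\|_2+\|y'_{>\ell}\|_2\big)
\leq\frac{\sqrt2\,n}{\sqrt\ell}\|y'\|_2 .
\end{align}
Set $\sigma:=y'/\|y'\|_2$. Its $\ell$ largest entries are equal, so $\|\sigma\|_\infty\leq1/\sqrt\ell$.

{\bf Projection.} Apply Theorem~\ref{thm:projection} with $\tau=1/\sqrt\ell$ and $L=24\sqrt\ell$. Let $Y$ be the point of $K_L$ nearest to $X$. Since $m\leq n^2e^\ell$ and $\ell\geq1$,
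\begin{align*}
\E\|X-Y\|_F^2\leq16me^{-6\ell}\leq16e^{-5}n^2\leq N/4.
\end{align*}
Let $X_s=(X+X^\top)/2$ and $Y_s=(Y+Y^\top)/2$. The entries of $X$ are centered and uncorrelated with variance one, so $\E\|X_s\|_F^2=N$. By Cauchy--Schwarz,
\begin{align*}
\E\ip{X}{Y_s}=\E\|X_s\|_F^2-\E\ip{X_s}{X-Y}\geq N-\sqrt{N\cdot N/4}\geq n^2/4.
\end{align*}

{\bf Duality.} The $Q_i$ are symmetric, so $Y_s\in K_L$ and hence $\|Y_s\|_\psi\leq L\Lambda$. Also $X=V\diag(\sigma)W^\top$ for independent Gaussian matrices $V$ and $W$. Facts~\ref{fact:norm} and~\ref{fact:prob} give
\begin{align*}
\frac{n^2}4\leq L\Lambda\cdot\E\|X\|_{\psi^*}\leq L\Lambda\cdot4n\,\psi^*(\sigma)\leq\frac{96\,n\sqrt\ell\,\Lambda}{\|y'\|_2}.
\end{align*}
With Eq.~\eqref{eq:gamma}, this yields $\Lambda\geq\Gamma_\psi(\ell)/(384\sqrt2)>\Gamma_\psi(\ell)/544$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
If $\ell<n$, the lower bound is Lemma~\ref{lem:lower} with $Q_i=u_iu_i^\top$. If $\ell=n$, then $\Gamma_\psi(\ell)=\|I\|_\psi$ and $E=I$ is feasible.

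For the upper bound, take $k=\min\{n,\max\{1,\lfloor\log_{81}(m/n^2)\rfloor\}\}$. Then $|\mathcal U_k|\leq m$, and we repeat vectors to reach $m$. Either $k=n$ or $m/n^2<81^{k+1}$, and in both cases $\ell\leq9k$. By Lemma~\ref{lem:upper}, every feasible $E$ has $\|E\|\leq36n/\ell$ and $\|E\|_F\leq12n/\sqrt\ell$.
\end{proof}

\section{Spectral approximation}

We now return to the two guarantees. The first theorem concerns fixed vectors. The second allows adaptive vectors and any condition number, and uses no ground-truth oracle.

\begin{theorem}[Fixed measurements]\label{thm:fixed}
Let $0<\delta<1/2$ and $0<\epsilon\leq\delta/4$. Let $m_\star$ be the least number of unit vectors for which Eq.~\eqref{eq:measure} implies Eq.~\eqref{eq:spectral}, for all $A_\star\succeq I$ and all positive definite $A$. Then
\begin{align*}
\frac{n^2}{14}\exp\Big(\frac{n\epsilon}{544\,\delta}\Big)\leq m_\star\leq n^2\exp\Big(\frac{36\,n\epsilon}{\delta}\Big).
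\end{align*}
\end{theorem}

\begin{theorem}[Adaptive measurements with relative error]\label{thm:adaptive}
Let $0<\delta<1/2$, $0<\epsilon\leq\delta/40$ and $\kappa\geq3$. Suppose $I\preceq A_\star\preceq\kappa I$, and a query $u$ returns an arbitrary number in $(1\pm\epsilon)u^\top A_\star u$. There is a deterministic algorithm that achieves Eq.~\eqref{eq:spectral} in $O(1+\log\kappa/\log(1/\delta))$ rounds of $n^2\exp(O(n\epsilon/\delta))$ queries each. Every deterministic algorithm needs at least $\frac{n^2}{14}\exp(\frac{n\epsilon}{1088\,\delta})$ queries in the worst case.
\end{theorem}

Both lower bounds use the following claim.

\begin{claim}\label{cla:hidden}
Let $0<\eta<1$ and $m<\frac{n^2}{14}\exp(\frac{n\epsilon}{544\,\eta})$. For any $m$ unit vectors, there is $E\in\Sym_n$ with $\eta<\|E\|<1$ and $|u_i^\top Eu_i|\leq\epsilon$ for all $i$.
\end{claim}

\begin{proof}
If $m<N$, rescale a nonzero matrix on which all measurements vanish. Otherwise $2+m/n^2\leq5m/n^2$, so
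\begin{align*}
\ell\leq1+\log(5m/n^2)<\frac{n\epsilon}{544\,\eta}.
\end{align*}
Theorem~\ref{thm:stability} for the operator norm gives $E$ with measurements at most $\epsilon$ in absolute value and $\|E\|>\eta$. Scale it down if necessary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
For the lower bound, take $A_\star=I$ and $A=I+E$, with $E$ from Claim~\ref{cla:hidden} for $\eta=\delta$.

For the upper bound, use $\mathcal U_k$ with $k=\lceil4n\epsilon/\delta\rceil\leq n$. Lemma~\ref{lem:upper} gives $\|A-A_\star\|\leq\delta$, which implies Eq.~\eqref{eq:spectral} because $A_\star\succeq I$. If $k=1$, there are at most $n^2$ vectors. Otherwise $k\leq8n\epsilon/\delta$, so $81^k\leq e^{36n\epsilon/\delta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Let $\gamma=\delta/5$, $k=\lceil8n\epsilon/\gamma\rceil\leq n$ and $B_0=\kappa I$. Given $B_r\succeq A_\star$, query $B_r^{-1/2}u$ for all $u\in\mathcal U_k$. These queries measure $M=B_r^{-1/2}A_\star B_r^{-1/2}\preceq I$ with additive error at most $\epsilon$. So Algorithm~\ref{alg:block} returns $\widehat M$ with $\|\widehat M-M\|\leq\gamma$. Set
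\begin{align*}
B_{r+1}:=B_r^{1/2}(\widehat M+\gamma I)B_r^{1/2},\qquad\text{so that}\qquad A_\star\preceq B_{r+1}\preceq A_\star+2\gamma B_r .
\end{align*}
By induction, $B_T\preceq(1-2\gamma)^{-1}A_\star+(2\gamma)^T\kappa I$. Once $(2\gamma)^T\kappa\leq\gamma$, we have $A_\star\preceq B_T\preceq(1+\delta)A_\star$. This takes the stated number of rounds.

For the lower bound, we may assume that all queries are unit vectors. Answer $2$ to each of them. If the algorithm stops with fewer queries than claimed, take $E$ from Claim~\ref{cla:hidden} with $\eta=2\delta$. Both $2I+E$ and $2I-E$ lie between $I$ and $3I$, and both are consistent with the answers. Evaluating on an extreme eigenvector of $E$, an output that is correct for both would force
\begin{align*}
(1-\delta)(2+\|E\|)\leq(1+\delta)(2-\|E\|).
\end{align*}
This says $\|E\|\leq2\delta$, a contradiction.
\end{proof}

The matrix $E$ depends on the queries. Our argument therefore does not cover randomized algorithms that need only succeed with high probability for each fixed $A_\star$.

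\appendix
\section*{Appendix}

\paragraph{Roadmap.}
Appendix~\ref{sec:barrier} verifies the properties of the barrier. Appendix~\ref{sec:polytopes} applies the lower bound to polyhedral approximation.

\section{Proof of the Barrier Lemma}\label{sec:barrier}

\begin{proof}[Proof of Lemma~\ref{lem:barrier}]
Let $\theta_\pm=\lambda(L\pm z)/2$ and $h_\pm=1/\sinh^2(\theta_\pm)$. From $\cosh(\lambda L)-\cosh(\lambda z)=2\sinh(\theta_+)\sinh(\theta_-)$ and Eq.~\eqref{eq:barrier}, we get
\begin{align*}
\phi'(z)=\frac4\lambda\cdot\frac{\sinh(\lambda z)}{\cosh(\lambda L)-\cosh(\lambda z)},\qquad\phi''(z)=h_++h_-.
\end{align*}
This proves Part 1.

{\bf Part 2.} We have $|h_\pm'|=\lambda\cosh(\theta_\pm)/\sinh^3(\theta_\pm)=\lambda h_\pm\sqrt{1+h_\pm}$. Add the two terms and use $h_\pm\leq\phi''$.

{\bf Part 3.} Since $\cosh\theta\geq e^\theta/2$ and $2\theta_\pm\geq\lambda(L-|z|)$,
\begin{align*}
\frac{\phi''}{1+\phi''}\leq\frac{h_+}{1+h_+}+\frac{h_-}{1+h_-}=\frac1{\cosh^2(\theta_+)}+\frac1{\cosh^2(\theta_-)}\leq8e^{-\lambda(L-|z|)}.
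\end{align*}
If $|z|\leq L/2$, this is at most $8e^{-\lambda L/2}$. If $|z|>L/2$, it is at most $z\phi'(z)/4$, because
\begin{align*}
z\phi'(z)\geq\frac{2L}\lambda\cdot\frac{\sinh(\lambda|z|)}{\cosh(\lambda L)}\geq64\,e^{-\lambda(L-|z|)}\cdot\frac{1-e^{-1}}{1+e^{-2}}\geq32\,e^{-\lambda(L-|z|)},
\end{align*}
where the second step uses $L\geq32\lambda$ and $2\lambda|z|\geq\lambda L\geq1$.
\end{proof}

\section{Consequences for General Measurements}\label{sec:polytopes}

Throughout this section, $m\geq N$ and $\ell=\lceil\log(2+m/n^2)\rceil\leq n$.

\begin{corollary}[Schatten balls]
Let $2\leq p\leq\infty$. The least distortion of a linear embedding of $\Sym_n$, with the Schatten $p$-norm, into $(\R^m,\|\cdot\|_\infty)$ is $\Theta(n/\ell^{1-1/p})$.
\end{corollary}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:stability}, since $|u^\top Eu|\leq\|E\|_p$ for unit $u$. For the lower bound, normalize an embedding so that its coordinates satisfy $|\ip{Q_i}{E}|\leq\|E\|_p$, with $Q_i\in\Sym_n$. Taking $E=Q_i$ gives $\|Q_i\|_F^2\leq\|Q_i\|_p\leq\|Q_i\|_F$. So $\|Q_i\|_F\leq1$, and Lemma~\ref{lem:lower} applies.
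\end{proof}

\begin{corollary}[Linear relaxations of the semidefinite cone]
For any $Q_1,\dots,Q_{m-1}\succeq0$, there is $A\in\Sym_n$ with $\ip{Q_i}{A}\geq0$ for all $i$, $|\tr[A]-n|\leq\sqrt n$, and $\lambda_{\min}(A)\leq1-n/(544\ell)$.
\end{corollary}

\begin{proof}
Scale each nonzero $Q_i$ to have trace one, so that $\|Q_i\|_F\leq1$, and add $Q_m=I/\sqrt n$. Take $E$ from Lemma~\ref{lem:lower} for the operator norm, with its sign chosen so that $\lambda_{\min}(E)=-\|E\|$. Then $A=I+E$ has the stated properties.
\end{proof}

Thus, for large $n$, any $O(n^2)$ valid linear inequalities for the semidefinite cone admit a matrix with a negative eigenvalue whose size is a constant fraction of its trace.

\end{document}
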